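# Convergence of the average Boundary Adaptation Rule: a short proof by upper and lower limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Martinez and Van Hulle that the average generalized Boundary Adaptation Rule converges, from any ordered set of boundary points, to a unique equidistortion quantizer. For a power $0<r<\infty$, the input density is assumed to have bounded support. For $r=0$, the support may be unbounded, and the quantiles of order $j/N$ are assumed to be unique, with $N$ the number of intervals. The interval distortions form a non-decreasing sequence at the upper limits of the boundary points, and a non-increasing one at their lower limits. The two end intervals join these sequences into a closed chain of inequalities. No Liapunov function or comparison theorem is needed, and the existence of the equilibrium follows from the same chain.

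**Key words:** adaptive scalar quantization, Boundary Adaptation Rule, equidistortion principle, global convergence, upper and lower limits.

## 1 Introduction

An $N$-point scalar quantizer divides the range of a signal into $N$ intervals and represents each of them by one level. Its $r$-th power law distortion is the mean $r$-th power of the resulting absolute error. According to the equidistortion principle, the intervals of a good high-resolution quantizer contribute about equally to this distortion (Panter and Dite, 1951; Gersho, 1979).

Van Hulle and Martinez (1993) proposed a learning rule which moves the interval boundaries so as to equalize the interval probabilities. Martinez and Van Hulle (1995) extended it to a rule, $BAR_r$, which equalizes the distortions. Their main result, Theorem 1 of that article, states that the average rule converges to a unique boundary point vector. It is derived from six lemmas, by means of a non-smooth Liapunov function.

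Several related problems have been studied since. Kreitmeier (2012) constructed scalar quantizers with exactly equal interval distortions. Leonard and Olshevsky (2011) proved convergence of a discrete-time rule which balances masses on a line, for densities bounded above and away from zero. There is also a general convergence theory for cooperative differential equations, of which the average rule is an example (Smillie, 1984; Jiang, 1994; Smith, 1995; Weiss and Margaliot, 2018). We return to it in Section 4.

In this article, the convergence theorem is proved from first principles, under assumptions (A) or (B) below, which cover all the original cases. The device of deriving inequalities for upper and lower limits is borrowed: it underlies the fluctuation lemma of Hirsch *et al.* (1985) and the half-relaxed limits of Barles and Perthame (1987). The uniqueness step is a shortened form of the monotonicity argument of Martinez and Van Hulle. Our contribution is the observation that, for this rule, the inequalities close into a cycle, which replaces the whole Liapunov analysis.

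## 2 High-Resolution Quantization

Let $p$ be a probability density function (*p.d.f.*) which vanishes outside the quantization range $[a,b]$. Its distribution function $F$ is continuous, with $F(a)=0$ and $F(b)=1$. Fix $N\ge2$. A *boundary point vector* is a vector $X=(x_1,\dots,x_{N-1})$ such that

$$a=x_0\le x_1\le\dots\le x_{N-1}\le x_N=b.$$

Its $j$-th interval $R_j=[x_{j-1},x_j)$ has length $\delta_j$ and probability $p(R_j)=F(x_j)-F(x_{j-1})$. Throughout, one of the following is assumed:

**(A)** $0<r<\infty$, and $a$ and $b$ are finite.

**(B)** $r=0$, and each of the equations $F(s)=j/N$, $j=1,\dots,N-1$, has only one solution. Here $a=-\infty$ and $b=\infty$ are allowed.

Define the *weight*

$$w(u,v)=\begin{cases}(v-u)^r\,\big(F(v)-F(u)\big)&\text{if } u<v,\\ 0&\text{if } u\ge v,\end{cases}\tag{1}$$

where the first factor is omitted for $r=0$. This function is non-negative, continuous, non-increasing in $u$ and non-decreasing in $v$. For $r=0$ it equals $\max\{F(v)-F(u),0\}$, so that these properties then hold on all of $[-\infty,\infty]^2$.

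We write $w_j(X)=w(x_{j-1},x_j)$, which for a boundary point vector is $\delta_j^r\,p(R_j)$. Up to a constant factor, this is the high-resolution approximation to the distortion in $R_j$. A boundary point vector is called an *equilibrium* if it satisfies the equidistortion condition

$$w_1(X)=w_2(X)=\dots=w_N(X).\tag{2}$$

For $r>0$, Martinez and Van Hulle assume a bounded *p.d.f.* with bounded support, which falls under (A). For $r=0$, they assume a bounded *p.d.f.* and a pointwise condition at an equilibrium. This falls under (B), as we now verify.

**Proposition 1:** Let $r=0$ and let $X$ be an equilibrium. Suppose that, at each $x_j$, $0<j<N$, either $p$ is continuous and non-zero, or $p$ vanishes and has non-zero left and right derivatives. Then (B) holds.

*Proof:*

Eq. (2) gives $F(x_j)=j/N$. In both cases $p>0$ on a punctured neighborhood of $x_j$. The non-decreasing function $F$ is therefore strictly increasing near $x_j$, and takes the value $j/N$ nowhere else. QED.

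Continuity at $x_j$ is left implicit in the original article. Some such convention is necessary: the uniform density on $[0,1]\cup[2,3]$ is non-zero at the median $1$, but has other medians. No valid case is lost by it, since for $r=0$ the equilibrium is not unique when (B) fails.

### Average learning rule

The average rule, with learning rate $\eta>0$ and fixed end points $x_0$ and $x_N$, is the system

$$\frac{dx_j}{dt}=\eta\,\big(w_{j+1}(X)-w_j(X)\big),\qquad j=1,\dots,N-1.\tag{3}$$

By a *trajectory* we mean a maximal forward solution of eq. (3) which starts at a boundary point vector with finite coordinates. Theorem 1 states that, under (A) or (B), there is exactly one equilibrium and every trajectory converges to it. Appendix 1 contains the complete proof.

## 3 Generalized Boundary Adaptation Rule

When a sample falls in $R_k$, the on-line rule $BAR_r$ moves each free end of $R_k$ inward by $\eta\delta_k^r$. Its mean update is thus the right-hand side of eq. (3). Martinez and Van Hulle also define a fast rule, $FBAR_r$, whose mean update is

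$$E[\Delta x_j]=\eta\left(\frac{1}{N-j}\sum_{k>j}w_k(X)-\frac1j\sum_{k\le j}w_k(X)\right).\tag{4}$$

Their Theorem 2 states that eq. (2) holds wherever this mean update vanishes. A direct proof is included in Appendix 2.

Like the original theorems, ours concern the mean dynamics of ordered boundary points. We make no claim about sample paths of the on-line rules, or about exact minimization of the distortion at finite $N$.

## 4 Comparisons

The original proof uses the Liapunov function $\max_j(w_j-Q)^2$, with $Q$ the common weight at equilibrium. It therefore needs the equilibrium beforehand, and it differentiates the weights. Most of the work goes into the situations in which this function may stall: blocks of neighboring intervals which attain the maximum together and, for $r=0$, boundary points which cross a region where $p$ vanishes. The present proof never differentiates a weight, and neither situation needs separate treatment.

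The theory of cooperative systems offers other routes. The tridiagonal convergence theorem of Smillie (1984) requires a smooth vector field with strictly positive coupling between neighbors. Weiss and Margaliot (2018) weaken the positivity, but retain a Jacobian and add an observability condition. In eq. (3), the vector field need not be differentiable and the coupling may vanish. The criterion of Jiang (1994) deduces global convergence once the orbits are known to be bounded and a unique equilibrium is known to exist.

The most elementary of these routes is to enclose a trajectory between those starting at $(a,\dots,a)$ and $(b,\dots,b)$ (see Smith, 1995, for the method). Besides our Lemmas 1 and 2, it needs uniqueness of solutions, Kamke's comparison theorem, and the monotone convergence of the two enclosing trajectories. An infinite range requires a further argument, since those starting points then do not exist. Here, the single estimate in Lemma 3 takes the place of all these steps, for finite and infinite ranges alike.

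## 5 Conclusion

Under (A) or (B), the average Boundary Adaptation Rule has been shown to converge from every ordered starting vector to a unique quantizer, all of whose intervals have positive length and probability. The dynamical argument rests on the continuity of the weight and on the fact that enlarging an interval cannot reduce it. In particular, the *p.d.f.* need not be bounded or continuous.

## Appendix 1

We first check that trajectories stay ordered and that there is at most one equilibrium. We then examine the upper and lower limits of a trajectory. In case (B), boundary point vectors are allowed infinite coordinates, so that no bound on the trajectory is needed in advance.

**Lemma 1:** Trajectories exist from every finite boundary point vector. They remain ordered and are defined for all $t\ge0$.

*Proof:*

The right-hand side of eq. (3) is continuous on $\mathbb R^{N-1}$, so local solutions exist by Peano's theorem. Whenever $x_j<x_{j-1}$ we have $w_j=0$, so $x_j$ cannot be moving left, nor $x_{j-1}$ right. Thus $x_j-x_{j-1}$ cannot decrease while it is negative, and so it never becomes negative. On ordered vectors the weights, and hence the speeds, are bounded. The solution therefore continues for all time. QED.

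**Lemma 2:** There is at most one equilibrium. Its coordinates are finite, and its intervals have positive length and probability.

*Proof:*

Some interval of an equilibrium $X$ has positive probability, and hence positive length. The common weight $q(X)$ is therefore positive, and so every interval has both properties.

In case (B), eq. (2) reads $F(x_j)=j/N$, which determines a single, finite $x_j$.

In case (A), suppose that two equilibria $X$ and $Y$ have $x_j>y_j$ for some $j$. Let $i$ be the first such index and $k$ the last. Then $R_i(Y)\subsetneq R_i(X)$ and $R_{k+1}(X)\subsetneq R_{k+1}(Y)$. Since $r>0$, strictly enlarging an interval of positive probability strictly increases its weight. Hence $q(Y)<q(X)$ and $q(X)<q(Y)$, which is impossible. QED.

<u>Definitions:</u>

For a trajectory $X(t)$ and $j=0,\dots,N$, put

$$U_j=\limsup_{t\to\infty}x_j(t),\qquad L_j=\liminf_{t\to\infty}x_j(t).$$

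By Lemma 1, these define boundary point vectors $U$ and $L$.

**Lemma 3:** We have $w_1(U)\le\dots\le w_N(U)$ and $w_1(L)\ge\dots\ge w_N(L)$.

*Proof:*

Suppose that $w(U_{j-1},U_j)>w(U_j,U_{j+1})$ for some $0<j<N$. The left-hand side is positive, so $U_j>U_{j-1}$. By continuity, there are a real number $c<U_j$ and an $\varepsilon>0$ such that

$$w(c,U_{j+1})-w(U_{j-1},c)<-\varepsilon.$$

The function $w(c,v)-w(u,c)$ is continuous and non-decreasing in both $u$ and $v$. By the definition of $U_{j-1}$ and $U_{j+1}$, its value at $(u,v)=(x_{j-1}(t),x_{j+1}(t))$ is therefore below $-\varepsilon$ from some time $T$ on. Consequently, whenever $t\ge T$ and $x_j(t)\ge c$, the monotonicity of $w$ gives

$$\frac{dx_j}{dt}\le\eta\,\big(w(c,x_{j+1}(t))-w(x_{j-1}(t),c)\big)<-\eta\varepsilon.$$

Thus $x_j(t)\le c$ at some time $t\ge T$, and $x_j$ cannot rise above $c$ afterwards. This contradicts $c<U_j$.

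The assertion about $L$ follows by reflection. Indeed, $\tilde x_j=-x_{N-j}$ is a trajectory for the density $p(-s)$, and its upper limit has $j$-th weight $w_{N+1-j}(L)$. QED.

**Theorem 1:** Under (A) or (B), there is exactly one equilibrium, and every trajectory of the average learning rule eq. (3) converges to it.

*Proof:*

Take any trajectory. Since $L_j\le U_j$ for all $j$, the first interval of $L$ lies in that of $U$, and the last interval of $U$ lies in that of $L$. Together with Lemma 3, this gives

$$w_1(U)\le\dots\le w_N(U)\;\le\;w_N(L)\le\dots\le w_1(L)\;\le\;w_1(U).$$

The chain ends where it begins, so all its terms are equal. Hence both $U$ and $L$ are equilibria. By Lemma 2 they are finite and equal, and there is no other equilibrium. The trajectory therefore converges to it. QED.

## Appendix 2

**Theorem 2:** The mean update eq. (4) of $FBAR_r$ vanishes at a boundary point vector, for all $j=1,\dots,N-1$, if and only if eq. (2) holds.

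*Proof:*

Put $S_0=0$ and $S_j=w_1+\dots+w_j$. The $j$-th update vanishes exactly when $(S_N-S_j)/(N-j)=S_j/j$, that is, when $S_j=jS_N/N$. This holds for all $j$ exactly when every $w_j=S_j-S_{j-1}$ equals $S_N/N$. QED.

## Nomenclature

$[a,b]$ : quantization range

$\delta_j$ : length of $R_j$

$\eta$ : learning rate

$F$, $p$ : distribution function and density of the input

$L$, $U$ : coordinatewise lower and upper limits of a trajectory

$N$ : number of intervals

$q(X)$ : common weight of the intervals of an equilibrium $X$

$R_j$ : the interval $[x_{j-1},x_j)$

$w$, $w_j$ : weight function, eq. (1), and weight of $R_j$

$X$ : boundary point vector
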